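# On Sparse Recurrences for Approximating the Stochastic Complexity of Bounded-Degree Trees and Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic complexity of a multinomial variable is easy to compute for any number of values. For Bayesian trees and Markov sources, the published exact methods take time exponential in the number of values, and the underlying sequence $n^n/n!$ satisfies no linear recurrence with polynomial coefficients. We show that, in suitable cells of the count tables, this sequence can be replaced by one whose recurrence has only polylogarithmically many terms. This gives deterministic algorithms that compute the stochastic complexity to additive error $\epsilon$ in quasi-polynomial time, for arbitrary and unequal numbers of values. They cover Bayesian trees in which every node has a bounded number of non-leaf neighbours, the corresponding trees of cliques of bounded size, and tree-augmented Naive Bayes models over such trees. They also cover all first-order Markov sources. For these trees we further approximate the whole horizontal generating function of any node, coefficient by coefficient in a positive basis.

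## 1. Introduction

The Minimum Description Length principle compares models by the code lengths they give to the data [14]. With the normalized maximum likelihood (NML) code [16], this length is the *stochastic complexity*

$$SC(\mathbf x^n\mid\mathcal M)=-\log P(\mathbf x^n\mid\hat\theta(\mathbf x^n),\mathcal M)+\log\mathcal C_{\mathcal M}(n),\qquad \mathcal C_{\mathcal M}(n)=\sum_{\mathbf y^n}P(\mathbf y^n\mid\hat\theta(\mathbf y^n),\mathcal M).$$

For the models of this paper the first term is easy, and the difficulty lies in the normalizing sum. For one variable with $K$ values, the sum $\mathcal C(K,n)$ is generated by

$$\mathcal B(z)^K=\sum_{n\ge0}\mathcal C(K,n)\,n^n\frac{z^n}{n!},\qquad \mathcal B(z)=\sum_{n\ge0}n^n\frac{z^n}{n!}.\tag{1}$$

This leads to a linear time algorithm [8], and to polynomial time algorithms for Naive Bayes models [10]. Beyond these cases the number of values enters the exponent. The method of [11] for Bayesian forests takes time $O(n^{2K+L-3})$, where $K$ and $L$ bound the numbers of values of the inner nodes and the leaves. For Markov sources there is a precise asymptotic formula when the alphabet is fixed [7]. Otherwise one uses Monte Carlo estimates [15] or a substitute criterion [17].

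Mononen and Myllymäki [12] arranged the sums (1) into a bivariate series, with *vertical* generating functions over $n$ and *horizontal* ones over $K$. They sought a recurrence over $n$, which would permit dynamic programming, and an efficient construction of horizontal generating functions for trees and more general models. However, they showed that the vertical coefficients satisfy no generic homogeneous linear recurrence with polynomial coefficients (see also their errata).

We show that an exact recurrence is not needed. A short recurrence for a substitute sequence suffices, and it gives the following deterministic algorithms. Here $m$ is the number of variables, $K$ is the largest number of values, and the error in the stochastic complexity is at most $\epsilon$.

- A Bayesian forest in which each node has at most $\Delta$ non-leaf neighbours takes time $(m+\log K)^{O(1)}\,2^{O((\Delta+1)\log^{12}(2mn/\epsilon))}$. For trees of cliques of fixed size $q$, the exponent 12 becomes $2q+8$. A class variable may be added as a parent of all nodes (Theorem 3).
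- A first-order Markov source takes time $(\log 2K)^{O(1)}\,2^{O(\log^{12}(2n/\epsilon))}$, with no restriction (Theorem 4).
- For the networks without the added class variable, the horizontal generating function of any node can be approximated at a similar cost (Theorem 5).

To our knowledge, no quasi-polynomial guarantee for arbitrary alphabets has been published even for a chain of four variables. Our bounds are not polynomial, and the constants are far too large for practical use.

The closest related work concerns counting contingency tables with given margins. Barvinok [2] used low-rank approximations of symmetric polynomials when the row sums are bounded, and [3] gives a randomized quasi-polynomial algorithm for smooth margins. Randomized polynomial algorithms for arbitrary margins appeared recently, for uniform and log-concave cell weights [13, 4]. The NML weights are strictly log-convex, and we must also sum over all the margins. Our proof uses Lindeberg's replacement method, the reflection principle, and moment matching in the spirit of [5].

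## 2. Table Sums and Their Generating Function

Fix the data size $n$ and an integer $q\ge2$. Implied constants depend only on $q$. Put

$$\beta=(1+1/n)^n,\qquad w(k)=\frac{k^k}{k!\,\beta^k},\qquad B(z)=\sum_{k\ge0}w(k)z^k=\mathcal B(z/\beta).$$

We use $\beta$ in place of $e$ to keep all numbers rational. The enumeration of connected mappings gives the logarithm of this series [6].

**Proposition 1.** *We have $B(z)=\exp\sum_{k\ge1}\nu(k)z^k$, where $k\nu(k)=\beta^{-k}\sum_{j=0}^{k-1}k^j/j!$. Equivalently,*

$$k\,w(k)=\sum_{j=1}^k j\nu(j)\,w(k-j).\tag{2}$$

For $1\le k\le n$ we have $(1+1/k)^k\le\beta<e<(1+1/k)^{k+1/2}$. It follows that on $\{0,\dots,n\}$ the sequence $w(k)$ is non-increasing and $\sqrt k\,w(k)$ is non-decreasing, and that

$$\frac1{3\sqrt k}\le w(k)\le k\nu(k)\le(e/\beta)^k\le2\qquad(1\le k\le n).\tag{3}$$

A *table* $N$ is a $q$-dimensional array of non-negative integers. Its *slice* $(a,i)$ consists of the cells whose $a$th index is $i$, and its *margin* $r^a$ lists the slice sums in direction $a$. For margins with a common total at most $n$, the *table sum* is

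$$W(r^1,\dots,r^q)=\sum_N\prod_x w(N_x),$$

taken over all tables with these margins. It does not change when a margin is permuted or zeros are added to it.

### 2.1. A Sparse Recurrence over n

Let $\lambda\ge\log_2n$ be an integer that exceeds a sufficiently large constant $\lambda_0(q)$. Put $D=\lambda^2$ and $M=2D$.

Divide $\{1,\dots,n\}$ into intervals. Each power of two is an interval by itself. The integers strictly between $2^j$ and $2^{j+1}$ are cut into intervals of $\lfloor2^j/(2M^{q+2})\rfloor+1$ points, the last possibly shorter. There are $O(M^{q+2}\lambda)$ intervals. An interval with least element $s$ lies in $[s,s+H]$, where

$$H=\lfloor s/(2M^{q+2})\rfloor.\tag{4}$$

On an interval with at most $D$ points, put $\tilde\nu=\nu$. On a longer interval $I$, choose $\tilde\nu\ge0$ with at most $D$ non-zero values such that

$$\sum_{k\in I}\tilde\nu(k)k^i=\sum_{k\in I}\nu(k)k^i\qquad(0\le i<D).\tag{5}$$

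Any basic non-negative solution of this linear system will do, and one can be found in polynomial time. The support $\mathcal J$ of $\tilde\nu$ has size $O(\lambda^{2q+7})$. Define $\tilde w(k)=[z^k]\exp\sum_{j\in\mathcal J}\tilde\nu(j)z^j$. This sequence satisfies the sparse recurrence

$$k\,\tilde w(k)=\sum_{j\in\mathcal J,\ j\le k}j\tilde\nu(j)\,\tilde w(k-j).$$

Write each margin in non-increasing order, and add or delete zeros so that it has length $n+M$. Call a cell *outer* if at least two of its indices exceed $M$. Define $\widetilde W$ in the same way as $W$, but with $\tilde w$ in place of $w$ in the outer cells.

**Theorem 1.** *For all margins with a common total at most $n$,*

$$\bigl|\log\widetilde W(r^1,\dots,r^q)-\log W(r^1,\dots,r^q)\bigr|\le2^{-\lambda}.$$

We will change $\nu$ into $\tilde\nu$ one interval at a time, starting from the largest numbers. Fix the margins, an interval $I$ with more than $D$ points, and $\eta\in[0,1]$. Let $s=\min I$ and define $H\ge1$ by (4).

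Let $\nu_\eta$ equal $\tilde\nu$ above $I$, $(1-\eta)\nu+\eta\tilde\nu$ on $I$, and $\nu$ below $I$. Put $\omega(k)=[z^k]\exp\sum_{j\le n}\nu_\eta(j)z^j$. Then

$$\omega(k)=w(k)\quad(k<s),\qquad 2^{-O(M)}\le\omega(k)\le2^{O(M)}\quad(k\le n).\tag{6}$$

The upper bound holds because $\sum_j\nu_\eta(j)=\sum_{j\le n}\nu(j)=O(\lambda)$. For the lower bound, write $k$ in binary and use $\nu_\eta(2^j)=\nu(2^j)\ge1/(3n^{3/2})$.

Let $\operatorname{wt}(N)$ be the product of the cell weights, with $\omega$ in the outer cells and $w$ elsewhere. By (3) and (6), changing one entry within $\{0,\dots,n\}$ changes this weight by a factor of at most $2^{O(M)}$.

Call a table *valid* if it has the fixed margins, and let $Z$ be the total weight of the valid tables. A quantity is *negligible* if its absolute value is at most $M^{-cM}Z$, where $c>0$ depends only on $q$. Since $\lambda$ is large, multiplication by $2^{O(M)}$ preserves negligibility.

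### 2.2. Large Entries

Fix an outer cell $x$. After renumbering the directions, $x_1,\dots,x_t>M$ and $x_{t+1},\dots,x_q\le M$, where $t\ge2$. Put

$$Q=\{1,\dots,M\}^t\times\{(x_{t+1},\dots,x_q)\}.$$

For $y\in Q$ and $a\le t$, let $y^a$ be the cell obtained from $y$ by changing its $a$th index to $x_a$. Neither $y$ nor $y^a$ is outer. We show that a large entry at $x$ is almost always accompanied by large entries in these cells.

We need one inequality. For integers $h\ge1$ with $Mh\le n$,

$$\sum_{k<h}w(k)\le\frac{10}{\sqrt M}\sum_{k=h}^{Mh}w(k).\tag{7}$$

Indeed, the sum on the left is at most $1+2hw(h)\le5hw(h)$. The sum on the right is at least $(M-1)h\,w(h)/\sqrt M$.

**Lemma 1.** *Consider the valid tables with $N_x\ge s$ in which at least $|Q|/4$ cells of $Q$ have entries below $MH$. Their total weight is negligible.*

**Proof.** Fix the set $S\subseteq Q$ of cells with entries below $MH$. Put $\tau=M^{q+1}H$, so that $2M\tau\le s$. The *deficit* of a slice is its prescribed sum minus its current sum. We modify $N$ in three steps.

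*Step 1.* Set $N_x=0$, which gives every slice through $x$ a deficit of at least $s$. Then visit the slices $(a,i)$ with $a\le t$ and $i\le M$. Their deficits will always be multiples of $\tau$. If the visited slice has a positive deficit, do nothing. Otherwise, if it has an entry of size at least $\tau$, lower that entry by $\tau$.

In the remaining case we move $\tau$ units from slice $(a,i)$ to slice $(a,x_a)$. Pair each cell of the first slice with the cell of the second that has the same other indices. We have $r^a_i\ge r^a_{x_a}$, and the second slice has so far received at most $(M-1)\tau$ units. Hence the differences, first entry minus second entry, add up to at least $s-(M-1)\tau$.

Discard the pairs whose second entry is at least $s$; their differences are negative. Discard also the pairs whose first cell is in $S$; together they contribute at most $M^{q-1}\cdot MH\le\tau$. The remaining differences add up to at least $s-M\tau\ge\tau$.

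Go through the remaining pairs in lexicographic order and swap their entries. Stop at the first pair where a swap would bring the net amount moved to $\tau$ or more. In that pair, move just enough to make the amount exactly $\tau$.

This operation changes no other slice sum. All entries involved stay below $s$, so by (6) the swaps do not change the weight. For the same reason, the discarded pairs can be identified from the new table and $S$. The operation can therefore be undone if we record the stopping pair and its old entries.

After Step 1, the entries in $S$ are unchanged and all deficits are non-negative. Only $O(M)$ deficits are positive, and every slice that meets $Q$ has deficit at least $\tau$.

*Step 2.* Replace the entries in $S$ by an arbitrary vector $b\in\{MH,\dots,M^2H\}^S$. A slice contains at most $M^{q-1}$ cells of $Q$, so its sum grows by at most $\tau$. The deficits remain non-negative.

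*Step 3.* The total deficit is the same in every direction. While it is positive, choose a slice with positive deficit in each direction, and add the least of these deficits to their common cell. After $O(M)$ additions we obtain a valid table $N'$.

Apart from the swaps and Step 2, we have changed $O(M)$ entries. Thus

$$\operatorname{wt}(N)\prod_{y\in S}w(b_y)\le2^{O(M^2)}\operatorname{wt}(N')\prod_{y\in S}w(N_y).$$

The pair $(N,b)$ can be recovered from $N'$, the old entries $(N_y)_{y\in S}$, and a record of $O(M\lambda)$ bits describing Steps 1 and 3. Sum the inequality over $(N,b)$ and apply (7) with $h=MH$. The tables with the given $S$ then have total weight at most $2^{O(M^2)}(10/\sqrt M)^{|Q|/4}Z$. There are at most $2^{|Q|}$ sets $S$, and $|Q|\ge M^2$. □

**Lemma 2.** *Fix $a\le t$ and $i\le M$. Consider the valid tables with $N_x\ge s$ in which at least $M^{t-1}/(4q)$ cells $y\in Q$ satisfy*

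$$y_a=i,\qquad N_y\ge MH,\qquad N_{y^a}<H.$$

*Their total weight is negligible.*

**Proof.** Fix the set $S$ of these cells, and let $b\in\{H,\dots,MH\}^S$. For each $y\in S$, raise $N_{y^a}$ to $b_y$ and lower $N_y$ by the same amount. Lowering $N_y$ does not decrease its weight. These changes move at most $M^tH\le s$ units from slice $(a,i)$ to slice $(a,x_a)$, and they affect no other slice sum.

Move the same number of units back, from $x$ to the cell obtained by changing the $a$th index of $x$ to $i$. Since $t\ge2$, this cell is none of the cells $y$ and $y^a$. The resulting table $N'$ is valid, and

$$\operatorname{wt}(N)\prod_{y\in S}w(b_y)\le2^{O(M)}\operatorname{wt}(N')\prod_{y\in S}w(N_{y^a}).$$

The pair $(N,b)$ is determined by $N'$ and $(N_{y^a})_{y\in S}$. Sum over $(N,b)$, apply (7) with $h=H$, and sum over $S$. The total weight is at most

$$2^{M^{t-1}}\,2^{O(M)}\,(10/\sqrt M)^{M^{t-1}/(4q)}\,Z,$$

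which is negligible. □

Call $y\in Q$ *open* if $N_y\ge MH$ and $N_{y^a}\ge H$ for all $a\le t$. Split $Q$ into $M^{t-1}$ *diagonals*, which are the orbits under adding $1$ modulo $M$ to each of the first $t$ indices. Call a table *good* if some diagonal contains $D$ open cells.

Outside the exceptional sets of Lemmas 1 and 2, a valid table with $N_x\ge s$ has at most $|Q|/4+t|Q|/(4q)\le|Q|/2$ cells that are not open. It is therefore good. So the valid tables with $N_x\ge s$ that are not good have negligible total weight.

### 2.3. Replacing the Weights

Let $e_y$ be the table with a single unit in cell $y$. For $k\ge0$, let $f_x(k)$ be the total weight of the tables $N$ for which $N+ke_x$ is valid.

**Lemma 3.** *On $I$, the function $f_x$ differs from a polynomial of degree less than $D$ by a negligible amount.*

**Proof.** Let $\Omega$ be the set of tables $N$ such that $N+ke_x$ is valid for some $k=k(N)\ge0$. Adding $ke_x$ preserves goodness and changes the weight by a factor of at most $2^{O(M)}$. Hence $\Omega$ has total weight at most $2^{O(M)}Z$. Also, for $k\in I$, the tables that are not good make a negligible contribution to $f_x(k)$.

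For a good table, let $P$ be the first set of $D$ open cells on one diagonal, in some fixed order of such sets. The set $P$ depends only on the *levels* $\lfloor N_y/H\rfloor$ of the cells. The *stars* $\{y,y^1,\dots,y^t\}$ with $y\in P$ are pairwise disjoint. The array

$$E_y=e_{y^1}+\dots+e_{y^t}-(t-1)e_y$$

has the same slice sums as $e_x$.

Let $N\in\Omega$ be good, with $k(N)\in I$. Its *class* consists of the tables $N+\sum_{y\in P}u_yE_y$, with integers $u_y$, that have the same levels as $N$. Here $|u_y|<H$ and $DH\le s$. So these tables belong to $\Omega$, with $k=k(N)-\sum_yu_y$, and they are good with the same $P$. Distinct classes are disjoint. Choose in each class one representative $N$ with $k(N)\in I$.

Within a class, the $u_y$ range independently over intervals containing zero. The weight of a table is $\operatorname{wt}(N)\prod_y\phi_y(u_y)$, where $\phi_y$ is a product of $t+1$ monotone factors. Each factor lies between $1/\sqrt2$ and $\sqrt2$, because entries with the same positive level differ by a factor of at most two. Extended by zero, $\phi_y$ therefore has total variation $O(1)$.

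As a function of $k$, the contribution of the class is $\operatorname{wt}(N)$ times a shifted and reflected convolution of the $D$ functions $\phi_y$. Apply one difference operator $\nabla$ to each of them. The $D$th difference of the contribution is then everywhere at most $2^{O(M)}\operatorname{wt}(N)$ in absolute value.

Next we bound the total weight of the representatives. From a representative $N$, form the $H^D$ tables $N+\sum_yu_yE_y$ with $0\le u_y<H$. They belong to $\Omega$, and each has weight at least $2^{-O(M)}\operatorname{wt}(N)$.

Given one of these tables, there are at most $M^{t-1}2^M$ possibilities for $P$. There are then $2^{O(M)}$ possibilities for the levels of $N$, since only the levels on the stars have changed, each by at most $t$. These choices determine the class. Consequently

$$H^D\sum_{\text{representatives }N}\operatorname{wt}(N)\le2^{O(M)}Z.$$

Let $f^*$ be the sum of the contributions of all classes. On $I$ it is exactly the contribution of the good tables to $f_x$, and

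$$|\nabla^Df^*|\le2^{O(M)}H^{-D}Z.$$

Let $p$ be the polynomial of degree less than $D$ that agrees with $f^*$ at $s,\dots,s+D-1$. For $k\in I$, Newton's interpolation formula gives

$$|f^*(k)-p(k)|\le\binom{k-s}{D}\max|\nabla^Df^*|\le\frac{2^{O(M)}Z}{D!}.$$

This is negligible, because $D=M/2$. □

**Proof of Theorem 1.** Differentiating the generating function of $\omega$ with respect to $\eta$ gives

$$\frac{dZ}{d\eta}=\sum_{x\text{ outer}}\ \sum_{k\in I}\bigl(\tilde\nu(k)-\nu(k)\bigr)f_x(k).$$

By (5), the polynomial of Lemma 3 contributes zero to the inner sum. There are $2^{O(\lambda)}$ cells, and $\sum_{k\in I}|\tilde\nu(k)-\nu(k)|\le4n$. Hence $|d\log Z/d\eta|\le2^{O(\lambda)}M^{-cM}$.

Integrate over $\eta$ and add the bounds for the at most $n$ intervals. This takes $Z$ from $W$ to $\widetilde W$, and the total change in $\log Z$ is at most $2^{-\lambda}$. □

### 2.4. A Product Form

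The sparse recurrence lets us describe a margin by a short product, whatever the other margins are.

**Theorem 2.** *In time $2^{O(\lambda^{2q+8})}$ one can construct a commutative algebra $\mathcal A$ over $\mathbb Q$ of dimension $2^{O(\lambda^{2q+8})}$, elements $g_0=1,g_1,\dots,g_n\in\mathcal A$, and a $q$-linear form $\Phi$ with the following property. For all margins with a common total at most $n$,*

$$\widetilde W(r^1,\dots,r^q)=\Phi\bigl(g(r^1),\dots,g(r^q)\bigr),\qquad\text{where } g(r)=\prod_ig_{r_i}.$$

**Proof.** Let $\mathcal R$ be the ring of polynomials in $\xi_{b,i}$ ($b<q$, $i\le M$) and $\zeta_j$ ($j\in\mathcal J$), truncated after degree $n$ in each variable. Put

$$\Gamma_k=[z^k]\ \exp\Bigl(\sum_{j\in\mathcal J}\zeta_jz^j\Bigr)\prod_{i_1,\dots,i_{q-1}\le M}B(z\,\xi_{1,i_1}\cdots\xi_{q-1,i_{q-1}}).$$

Let $\mathcal A$ be the free $\mathcal R$-module with a basis element $[\rho]$ for each non-increasing list $\rho$ of $M$ numbers from $\{0,\dots,n\}$. To multiply two basis elements, merge the lists, keep the $M$ largest numbers, and multiply by $\Gamma_k$ for each discarded number $k$. This product is commutative and associative. Since $\Gamma_0=1$, the zero list is its identity. The dimension over $\mathbb Q$ is at most $(n+1)^{qM+|\mathcal J|}$.

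Put $g_k=[(k,0,\dots,0)]$. For a sorted margin $r$ we get

$$g(r)=[(r_1,\dots,r_M)]\prod_{i>M}\Gamma_{r_i}.$$

Mark slice $(a,i)$ by a variable $z_{a,i}$, and write $z_x=\prod_az_{a,x_a}$. Then $\widetilde W$ is the coefficient of $\prod_{a,i}z_{a,i}^{r^a_i}$ in a product with one factor for each cell. Put $p_{a,j}=\sum_{i>M}z_{a,i}^j$. The outer cells and the cells with no index above $M$ together contribute

$$\Psi=\prod_{x\in\{1,\dots,M\}^q}B(z_x)\cdot\exp\Bigl(\sum_{j\in\mathcal J}\tilde\nu(j)\sum_{\substack{T\subseteq\{1,\dots,q\}\\|T|\ge2}}\ \prod_{a\in T}p_{a,j}\prod_{a\notin T}\sum_{i\le M}z_{a,i}^j\Bigr).$$

Regard $\Psi$ as a series in the symbols $p_{a,j}$ and the variables $z_{a,i}$ with $i\le M$.

It remains to include the cells with exactly one index above $M$. Multiply the factors of those cells whose large index is in direction $a$ by a monomial $\prod_jp_{a,j}^{\mu_j}$. In this product, the coefficient of $\prod_{i>M}z_{a,i}^{r^a_i}$ is

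$$\mu!\,[\zeta^\mu]\prod_{i>M}\Gamma_{r^a_i},\qquad \mu!=\prod_j\mu_j!,$$

where $\xi$ stands for the variables $z_{b,i}$ with $b\ne a$ and $i\le M$.

We therefore define $\Phi$ on the basis elements $[\rho^a]\,\xi^{\sigma^a}\zeta^{\mu^a}$, $a=1,\dots,q$, to be

$$\mu^1!\cdots\mu^q!\ \Bigl[\prod_{a}\prod_{i\le M}z_{a,i}^{\rho^a_i}\prod_{j}p_{a,j}^{\mu^a_j}\Bigr]\ \Psi\prod_a\xi^{\sigma^a},$$

with the variables of each $\xi^{\sigma^a}$ renamed as above. Exponents greater than $n$ never contribute. All the computations use truncated series in $O(\lambda^{2q+7})$ variables, and their coefficients have bit length polynomial in $n$ and $\lambda$. □

## 3. Recurrences in the Bayesian Tree Case

By a *clique* of a Bayesian network we mean a maximal clique of its skeleton with at least two variables. We call the network a *block network* if it satisfies two conditions:

- any two parents of a variable are adjacent;
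- the graph joining each clique to its variables is a forest.

Bayesian forests are the block networks whose cliques have size two.

A clique is *pendant* if exactly one of its variables belongs to another clique. Otherwise it is *inner*. Let $K_v$ be the number of values of the variable $v$, and let $d_v$ be the number of inner cliques containing $v$. The *width* of the network is

$$\Delta=\max_v\min(K_v,d_v).$$

In a tree with at least three nodes, $d_v$ is at most the number of non-leaf neighbours of $v$.

**Theorem 3.** *Fix $q$. Let $G$ be a block network of width $\Delta$, with $m$ variables, cliques of size at most $q$, and at most $K$ values per variable. For any $n\ge1$ and $0<\epsilon<1$, one can deterministically compute $\log\mathcal C_G(n)$ to additive error $\epsilon$ in time*

$$(m+\log K)^{O(1)}\ 2^{O((\Delta+1)\log^{2q+8}(2mn/\epsilon))}.$$

*The same bound holds if a class variable with at most $K$ values is added as a parent of every variable of $G$.*

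**Proof.** The normalizing sum is a product over connected components, so consider one component. Let $N^\kappa$ be the count table of the clique $\kappa$, let $r^v$ be the margin of $v$, and let $\delta_v$ be the number of cliques containing $v$. The maximized likelihood is [9]

$$n^{-n}\prod_\kappa\prod_x(N^\kappa_x)^{N^\kappa_x}\prod_v\prod_i(r^v_i)^{(1-\delta_v)r^v_i}.$$

Attaching the cliques one at a time shows that the number of data matrices with given consistent tables is

$$n!\prod_v\prod_i(r^v_i!)^{\delta_v-1}\Big/\prod_\kappa\prod_xN^\kappa_x!.$$

Multiply these expressions and sum over the tables. The number of cliques plus $\sum_v(1-\delta_v)$ equals one, so the powers of $\beta$ cancel and

$$w(n)\,\mathcal C_G(n)=\sum_{(r^v)}\ \prod_\kappa W\bigl((r^v)_{v\in\kappa}\bigr)\prod_v\prod_iw(r^v_i)^{1-\delta_v}.$$

Let $\kappa$ be a pendant clique attached at $v$, and let $K_\kappa$ be the number of joint values of its other variables. By (1), summing over their margins gives $\prod_iw(r^v_i)\,\mathcal C(K_\kappa,r^v_i)$. Therefore

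$$w(n)\,\mathcal C_G(n)=\sum_{(r^v)}\ \prod_{\kappa\text{ inner}}W\bigl((r^v)_{v\in\kappa}\bigr)\prod_v\prod_ih_v(r^v_i),\tag{8}$$

where $v$ runs over the remaining variables and

$$h_v(k)=w(k)^{1-d_v}\prod_{\text{pendant }\kappa\ni v}\mathcal C(K_\kappa,k).$$

Take $\lambda=\lceil\log_2(2mn/\epsilon)\rceil$, increased to a sufficiently large constant if necessary. Replace each $W$ in (8) by $\widetilde W$, using the construction for the size of that clique. All terms are positive and there are fewer than $m$ cliques in the whole network. By Theorem 1, the logarithm of the normalizing sum changes by at most $\epsilon/2$.

By Theorem 2, the sum over each margin can now be carried out separately. Put

$$F_v(z)=\sum_{k=0}^nh_v(k)\,(g_k\otimes\dots\otimes g_k)\,z^k,\qquad V_v=[z^n]\,F_v(z)^{K_v},\tag{9}$$

with one tensor factor for each inner clique containing $v$. The modified sum (8) is the contraction of the tensors $V_v$ with the forms $\Phi$ along the tree of variables and cliques.

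We evaluate this contraction from the leaves to a root variable. A variable sends an element of the appropriate algebra to its parent clique, and a clique sends a linear functional to its parent variable. Since $F_v(0)=1$, we have

$$F_v^{K_v}\equiv\sum_{\ell=0}^n\binom{K_v}{\ell}(F_v-1)^\ell\pmod{z^{n+1}}.\tag{10}$$

The same expansion of (1) gives the numbers $\mathcal C(K_\kappa,k)$. Thus the cost at $v$ is $2^{O((d_v+1)\lambda^{2q+8})}$, times a polynomial in $m$ and $\log K$.

If $K_v<d_v$, we do not form $V_v$. We list the at most $(n+1)^{K_v}$ margins $r$ instead. For each of them, we multiply $\prod_ih_v(r_i)$ by the values of the incoming functionals at $g(r)$. We then add $g(r)$, with this coefficient, to the outgoing element. At the root we simply add the coefficients.

All arithmetic is exact, with bit lengths polynomial in $m$, $n$, $\lambda$ and $\log K$. Taking the logarithm to accuracy $\epsilon/2$ proves the first claim.

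If $G^+$ is obtained by adding a class variable with $K_0$ values, then splitting the data by class gives

$$w(n)\,\mathcal C_{G^+}(n)=[z^n]\Bigl(\sum_{k=0}^nw(k)\,\mathcal C_G(k)z^k\Bigr)^{K_0}.$$

Each term has at most $n$ factors with $k>0$. It suffices to approximate each $\log\mathcal C_G(k)$ to error $\epsilon/(2n)$ and to expand the power as in (10). □

Formula (9) has the shape of the Naive Bayes generating function of [10, 12], except that its coefficients now lie in an algebra.

## 4. Recurrences in the Markov Case

For a first-order Markov source with $K$ states and $n$ transitions, the normalizing sum is

$$\mathcal C_{MC}(K,n)=\sum_{x_0,\dots,x_n}\ \prod_{i,j}(N_{ij}/N_i)^{N_{ij}}.$$

Here $N_{ij}$ counts the transitions from $i$ to $j$, and $N_i=\sum_jN_{ij}$. If the initial state is given, the sum is divided by $K$. We use the classical description of a sequence by its last exits [1, 18].

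**Proposition 2.** *Let $\alpha,\gamma$ belong to a set $V$ of states. Give each $i\in V$ a list of $N_i$ states from $V$, non-empty if $i\ne\gamma$, in which $j$ occurs $N_{ij}$ times. These lists are the successive exits of a sequence from $\alpha$ to $\gamma$ if and only if*

- *$\sum_iN_{ij}=N_j-\mathbf 1[j=\alpha]+\mathbf 1[j=\gamma]$ for every $j\in V$, and*
- *the last entries $\pi(i)$ of the lists with $i\ne\gamma$ form a tree on $V$ directed towards $\gamma$.*

**Theorem 4.** *For any $K,n\ge1$ and $0<\epsilon<1$, one can deterministically compute $\log\mathcal C_{MC}(K,n)$ to additive error $\epsilon$ in time $(\log2K)^{O(1)}\,2^{O(\log^{12}(2n/\epsilon))}$.*

**Proof.** Fix $V,\alpha,\gamma,\pi$ and the counts. The number of systems of lists, multiplied by the maximized likelihood, is

$$\frac{\prod_{i,j}w(N_{ij})}{\prod_iw(N_i)}\prod_{i\ne\gamma}\frac{N_{i\pi(i)}}{N_i}.$$

Apply (2) to each factor $N_{i\pi(i)}w(N_{i\pi(i)})$, and call the summation index $j_i\ge1$. Put $j_\gamma=0$. After $j_i$ is subtracted from the cell $(i,\pi(i))$, the remaining table is restricted only by its margins

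$$r_i=N_i-j_i,\qquad c_i=N_i-\mathbf 1[i=\alpha]+\mathbf 1[i=\gamma]-\sum_{i':\,\pi(i')=i}j_{i'}.$$

Hence

$$\mathcal C_{MC}(K,n)=\sum W(r,c)\prod_{i\in V}\frac1{w(N_i)}\prod_{i\ne\gamma}\frac{j_i\nu(j_i)}{N_i}.\tag{11}$$

The sum runs over $V,\alpha,\gamma,\pi$ and the numbers $N_i,j_i$ with $\sum_iN_i=n$ and $r,c\ge0$. Take $q=2$ and $\lambda=\lceil\log_2(2n/\epsilon)\rceil$, increased to a constant if necessary. Replacing $W$ by $\widetilde W$ in (11) changes the logarithm by at most $\epsilon/2$.

By Theorem 2, what remains is $\Phi$ applied to a sum over rooted labelled trees, with weights in $\mathcal A\otimes\mathcal A$ that multiply over the nodes. Let $u$ mark nodes, let $z$ mark $\sum_iN_i$, and let $\chi$ mark the start $\alpha$, with $\chi^2=0$. Let $Y_j$ be the generating function, exponential in $u$, of the subtrees whose top node $i$ has $j_i=j$. Let $R$ be that of the whole trees. Splitting a tree at its top node gives

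$$A_k=\sum_{c=0}^n\sum_{b=0}^1\chi^b\,(1\otimes g_c)\,[y^{k-b-c}]\exp\Bigl(\sum_{j=1}^nY_jy^j\Bigr),$$

$$Y_j=u\,j\nu(j)\sum_{k=j}^n\frac{z^k\,(g_{k-j}\otimes1)}{k\,w(k)}A_k,\qquad R=u\sum_{k=0}^n\frac{z^k\,(g_k\otimes1)}{w(k)}A_{k+1}.$$

Every $Y_j$ is divisible by $z$, so $n$ iterations from zero solve this system modulo $z^{n+1}$. The modified sum (11) equals

$$\sum_{\ell=1}^{n+1}K(K-1)\cdots(K-\ell+1)\ \Phi\bigl([u^\ell z^n\chi]\,R\bigr).$$

This takes polynomially many operations in $\mathcal A\otimes\mathcal A$, on numbers of polynomial bit length. □

## 5. Using Horizontal Generating Functions

Let $v$ be a variable of any Bayesian network. Let $c_\ell$ be the sum of the maximized likelihoods of the data matrices in which $v$ takes exactly the values $1,\dots,\ell$. Renaming values or adding unused ones does not change a maximized likelihood. Therefore

$$\mathcal C_G(n)=\sum_{\ell=1}^nc_\ell\binom{K_v}{\ell},\qquad\sum_{K_v\ge1}\mathcal C_G(n)\,u^{K_v}=\sum_{\ell=1}^n\frac{c_\ell\,u^\ell}{(1-u)^{\ell+1}}.\tag{12}$$

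This elementary identity gives the recurrence $(\nabla_{K_v})^{n+1}\mathcal C_G(n)=0$, which was conjectured in [12] for Naive Bayes models. It also gives the form of horizontal generating function suggested there for inner and root nodes. The harder task is to obtain the coefficients.

**Theorem 5.** *Let $G$ be a block network as in Theorem 3, and let $v$ be any of its variables. All of $\log c_1,\dots,\log c_n$ can be computed to additive error $\epsilon$ within the time bound of Theorem 3, with $\Delta$ replaced by $\max(\Delta,d_v)+1$.*

**Proof.** If $v$ would be summed out with a pendant clique, treat that clique as inner. This raises each $d_{v'}$ by at most one. The number $c_\ell$ is given by (8), with $r^v$ restricted to vectors of exactly $\ell$ positive parts. Theorem 1 holds for every margin, so the error bound also holds for this restricted sum. To compute it, replace $F_v^{K_v}$ by $(F_v-1)^\ell$ in (9). □

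The terms of (12) are non-negative. One computation therefore gives the normalizing sum for every number of values of $v$, with the same accuracy.

## 6. Conclusions

The NML weights have no exact linear recurrence with polynomial coefficients, but a sparse recurrence approximates their table sums uniformly over all margins. This yields deterministic quasi-polynomial approximation schemes, over arbitrary alphabets, for first-order Markov sources and for block networks of bounded clique size and polylogarithmic width.

We have not obtained polynomial time. Nor do we have a quasi-polynomial bound for trees in which a single node has both many values and many non-leaf neighbours. These cases remain open, as do networks with non-adjacent parents.
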